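# How many reshuffles? A threshold at δ = 1/2 for random-order best-response dynamics in public good games on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In public good games on networks with linear best responses, random-order best-response dynamics can almost converge to a profile that is stable for its active agents and then be redirected by an entrant. Misiak and Dziubiński call this a *reshuffle* and exhibit linearly many in a row. We count the profiles of this kind that a trajectory approaches to sufficiently high accuracy, and show that on bounded-degree graphs the worst-case count has a threshold at externality factor $\delta=1/2$. From any start, its expectation is $O(n)$ for $\delta>1/2$ and polynomial for $\delta=1/2$. For every fixed $\delta\in(0,1/2)$ there are graphs, of degree bounded in terms of $\delta$, where cutting one link at a stable equilibrium causes $2^{\Omega(n^{1/9})}$ reshuffles with high probability. The profile barely moves for that many rounds and then shifts by a constant. These reshuffles can evaluate quantified Boolean formulas, so predicting the effect of cutting a link is PSPACE-hard for every fixed rational $\delta\in(0,1/2)$.

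## 1 Introduction

In a public good game on a network, each agent contributes less when her neighbors contribute more. With linear best responses, the game is specified by a graph and one externality factor $\delta$ [4, 5]. It has a potential, and this is the usual reason to expect that, after a small shock, the agents find their way to a new equilibrium.

A potential says little about how long that takes. Misiak and Dziubiński [13] studied the question for agents who revise in random order. Two of the causes of delay they identified are spectral: convergence to a barely stable equilibrium and divergence from a barely unstable one. A third is the reshuffle. The active agents approach an equilibrium among themselves, it leaves some other agent short of the good, and her entry restarts the process. For $(\sqrt5-1)/2<\delta<1$, they chain $k$ reshuffles on $5k$ vertices.

Reshuffles are invisible to local stability analysis, so it matters how much delay they can cause by themselves. This paper asks how many can occur, and whether their outcome can be predicted.

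### 1.1 Related literature

Existence, uniqueness and stability of equilibria are studied in [4, 5]. Convergence of several adjustment processes is established in [1, 2, 3]. The closest work is [13], which gives the local convergence rate under random order and the linear chain of reshuffles. The same equilibria occur in sparse Lotka–Volterra systems, where Marcus, Turner and Bunin [12] show that the only trees that can be stable components above $1/2$ are paths. Hardness results for public good games in [7, 9, 15] concern finding equilibria with binary actions or directed links.

Long transients are known in other systems with a potential. They occur in weighted local search and congestion games [8, 16]. Symmetric neural networks can run binary counters and simulate polynomial space [10, 14], also in continuous time, as shown by Šíma and Orponen [18]. We take from these works the idea of a counter whose parts live on widely separated scales. Those constructions choose their weights and thresholds. Here all agents are identical, all links have the same prescribed weight, and the order is random. Our way of tuning a real number along a chain of subgraphs resembles the eigenvalue constructions of Shearer [17] and of Jiang and Polyanskii [11].

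### 1.2 Our contribution

We determine for which $\delta$ the number of reshuffles (Definition 1) on bounded-degree graphs is polynomially bounded.

| Externality factor | Number of reshuffles |
|---|---|
| $1/2<\delta\le1$ | $O(n)$ in expectation, for any fixed degree bound and any start |
| $\delta=1/2$ | polynomial in expectation, for any fixed degree bound and any start |
| $0<\delta<1/2$ | $2^{\Omega(n^{1/9})}$ with high probability, for suitable graphs and starts |

The upper bounds (Theorem 2) count approaches of small constant accuracy and of inverse polynomial accuracy, respectively. The lower bound (Theorem 3) holds for exponentially accurate approaches and is our main result. Its starting point is a stable equilibrium disturbed by the loss of one link.

The lower bound has two consequences. Predicting the new equilibrium is PSPACE-hard for rational $\delta\in(0,1/2)$. Also, convergence can take $2^{\Omega(n^{1/9})}$ rounds at values of $\delta$ that are bounded away from the stability thresholds of all graphs.

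Section 2 defines the model and the count. Section 3 states the results and describes the construction. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The model

Agents $1,\dots,n$ are the vertices of a simple graph with adjacency matrix $G$. Agent $i$ chooses $x_i\in[0,1]$ and is *active* if $x_i>0$. Her best response is
$$f_i(x)=\Big(1-\delta\sum_j g_{ij}x_j\Big)^+ .$$
Let $r(x)=f(x)-x$ and $d(x)=\|r(x)\|_\infty$. A profile is an equilibrium if $d(x)=0$. The simulations in [13] stop when $d(x)$ falls below a tolerance. A best response of agent $i$ raises the potential
$$V(x)=\mathbf 1^\top x-\tfrac12x^\top(I+\delta G)x$$
by at least $r_i(x)^2/2$. Norms without a subscript are Euclidean.

### 2.2 Best-response dynamics and stability

At each step a uniformly random agent *updates*, that is, switches to her best response. A *round* is $n$ steps. We generate the order by independent Poisson clocks of rate one, and $t$ denotes continuous time.

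An agent is *strictly inactive* if $x_i=0$ and $\delta\sum_jg_{ij}x_j>1$. Stability means local asymptotic stability as in [13]. We use the following criterion [13, Theorem 3]: an equilibrium with active set $S$ whose other agents are strictly inactive is stable if and only if $I+\delta G_S$ is positive definite.

### 2.3 The criterion for a reshuffle

Reshuffles are described informally in [13]. We count them by the profiles at which they begin.

**Definition 1.** A nonempty set $S$ is *viable* if $I+\delta G_S$ is positive definite and $(I+\delta G_S)^{-1}\mathbf 1>0$. Let $z^S$ be this vector, extended by zeros. If $z^S$ is not an equilibrium, it is a *false equilibrium*. The number of reshuffles $\mathrm{Res}_\varepsilon$ is the number of distinct false equilibria $z^S$ such that, at some time $t$,
$$\|x(t)-z^S\|_\infty\le\varepsilon\min_{i\in S}z^S_i .$$

A false equilibrium would be stable if the agents outside $S$ were absent. At time $t$ those agents must be negligible compared with every member of $S$, though not necessarily exactly zero. The accuracy is relative so that one profile cannot account for a large cluster of false equilibria.

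## 3 Analysis

### 3.1 Large externality factors

For $\delta\ge1/2$, viable sets are so restricted that a false equilibrium fails by a definite margin. Each reshuffle therefore uses up a definite amount of potential.

**Theorem 2.** *Let $\delta\in[1/2,1]$ and $\Delta\ge1$. There is $\kappa\in(0,1]$, depending only on $\delta$ and $\Delta$ if $\delta>1/2$, and equal to $(n+1)^{-\Delta}$ if $\delta=1/2$, with the following property. For every graph on $n$ vertices of maximum degree at most $\Delta$, every start, and every $\varepsilon\le\kappa/(4\Delta+4)$,*
$$\mathbb E\,\mathrm{Res}_\varepsilon\le128(\Delta+1)^3\,n/\kappa^2 .$$

### 3.2 Small externality factors

**Theorem 3.** *Fix $\delta\in(0,1/2)$. There are $c,\Delta>0$ such that the following holds for all large $n$, with $K=\lfloor cn^{1/9}\rfloor$. For every closed prenex quantified Boolean formula $\Phi$ of length at most $K$, there are a graph on $n$ vertices of maximum degree at most $\Delta$, a stable equilibrium $x^0$, a link, and an agent $v$ with $x^0_v=0$. If the link is cut, then with probability at least $1-2^{-K}$ the dynamics started at $x^0$ has these properties.*

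1. *For $\varepsilon=2^{-K}$, it approaches at least $2^K$ false equilibria $z^S$ with $\lambda_{\min}(G_S)\ge-2$. In particular $\mathrm{Res}_\varepsilon\ge2^K$. The active set changes at least $2^K$ times.*
2. *Throughout the first $2^K$ rounds, $\|x(t)-x^0\|_\infty\le2^{-K}$ and $2^{-n^3}\le d(x(t))\le2^{-K}$.*
3. *It converges to a stable equilibrium $x^\infty$, with $x^\infty_v\ge c$ if $\Phi$ is true and $x^\infty_v=0$ if $\Phi$ is false.*

*For rational $\delta$, the graph, $x^0$, the link and $v$ are computable in time polynomial in $n$.*

For the rest of this subsection, and in Appendices A.2–A.6, we fix $\delta<1/2$. Implicit constants depend only on $\delta$, and $K$ is large. Put
$$\lambda=1/\delta,\qquad\mu=\lambda-1,\qquad\sigma=\lambda-2>0 .$$
We measure activity by $y=\delta x$, so a best response is $y_i=\lambda^{-1}(1-\sum_jg_{ij}y_j)^+$. For a graph $U$, write $A_U=\lambda I+G_U$.

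#### 3.2.1 Units

A *unit* is a graph with one distinguished agent, its *output*, who alone may have links to the rest of the network. Linking two units means linking their outputs. The *input* $h\ge0$ of a unit is the total activity of the output's outside neighbors.

The first step gives the output an arbitrarily small, precisely chosen demand for the good. The rest of the unit supplies the remainder of her need and stays stable even when the input fluctuates.

**Lemma 4.** *There are $b_0,c_0,\nu>0$ such that, whenever $0<2\eta\le\beta\le b_0$, there is a unit $U$ with $O(\log(1/\eta))$ vertices, degrees $O(1)$ and $\lambda_{\min}(G_U)\ge-2$. It has a demand $b\in[\beta-\eta,\beta+\eta]$ and a coefficient $m\in[\sigma,\lambda]$ with the following properties.*

*(a) Under constant input $h$ the unit has a unique equilibrium $y^U(h)$. The output plays $(b-h)^+/m$ and all other agents are active. The profile is an affine function of the output's activity, with slope of norm $O(1)$.*

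*(b) Let $y^*$ be the on state $y^U(0)$ or the off state $y^U(b)$. Define the mismatch by $\varphi=h$ for the on state and $\varphi=(b-h)^+$ for the off state. There is a quadratic form $W(u)=\Theta(\|u\|^2)$ in $u=y-y^*$ such that, if $\|u\|\le c_0$, the changes in $W$ caused by the possible single updates in $U$ sum to at most $-2\nu W+O(\varphi^2)$.*

The assumption $\delta<1/2$ is used here. A unit consists of disjoint cliques and a matching, so $A_U\succeq\sigma I$.

#### 3.2.2 Gates and dominoes

A unit linked to units of much larger demand is on exactly when they are all off, and it hardly affects them. It is a NOR gate. Gates pass information only to smaller scales, so we also need an amplifier.

Let $q=\lceil4\lambda^2\rceil$. A *domino of scale $\beta$* consists of copies $P_1,\dots,P_q$ of the unit with parameters $(\beta,\eta)$, each linked to one more unit $Q$. If $b$ and $m$ belong to the $P_j$, then $Q$ has parameters $(qb/m+2\eta,\eta)$. Its demand is therefore
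$$b_Q=qb/m+\eta',\qquad\eta\le\eta'\le3\eta .$$

The domino is *standing* when the $P_j$ are on and $Q$ is off. It is *fallen* when $Q$ is on and the $P_j$ are off. In a standing domino, the output of $Q$ lacks $\eta'$ of the good. Left alone, she enters and eventually displaces the outputs of the $P_j$. This is one reshuffle.

A domino has up to three outside neighbors:

- a *reader*, a gate of smaller scale linked to $P_1$, which is on when the domino is fallen;
- a *guard*, a gate of smaller scale linked to $Q$, which supplies the missing $\eta'$ while it is on;
- a *reset gate*, of larger scale and linked to $Q$, which stands the domino up when it is on.

#### 3.2.3 The counter

After adding dummy variables, write $\Phi=\mathsf Q_K\xi_K\cdots\mathsf Q_1\xi_1\,\psi(\xi)$. Each level $k=1,\dots,K$ has two *memory* dominoes, labelled 0 and 1, and a list of $D$ *timer* dominoes. There is also one *top* domino.

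A level is *occupied* if one of its memory dominoes is fallen, and that domino's label is the level's *stored bit*. A level is *clearing* if it is occupied and its last timer stands. Initially all dominoes stand. In each *move* one domino falls, by the following rule.

1. If a level is clearing, its first standing timer falls.
2. Otherwise, let $\xi_j$ indicate whether level $j$ is occupied. Let $k$ be the lowest unoccupied level, or $K+1$ if there is none. Set $v_0=\psi(\xi)$. For $1\le j<k$, obtain $v_j$ by combining $v_{j-1}$ with the stored bit of level $j$, using OR if $\mathsf Q_j=\exists$ and AND if $\mathsf Q_j=\forall$.
   - If $k\le K$, the memory domino of level $k$ labelled $v_{k-1}$ falls, and all fallen dominoes of lower levels are stood up.
   - If $k=K+1$, the top domino falls if $v_K=1$. In either case the run ends.

The vector $\xi$ counts in binary. By induction, an occupied level $j$ stores the value of $\mathsf Q_{j-1}\xi_{j-1}\cdots\mathsf Q_1\xi_1\psi$ at $\xi_j=0$ and the current $\xi_{j+1},\dots,\xi_K$. Hence the top domino falls exactly when $\Phi$ is true.

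The number of moves is $I=(D+1)(2^K-1)$, plus one if $\Phi$ is true, and no state repeats. At most one level is clearing at a time, and all dominoes of lower levels then stand. A domino that is stood up does not fall in the next $D$ moves. This pause lets it recover the precision needed for its next fall.

#### 3.2.4 The network

We compute the rule from the readers by a circuit of $O(K)$ NOR gates with fan-in and fan-out at most two. A guard has circuit value 0 exactly when the rule selects its domino. A reset gate has value 1 exactly when a higher level is clearing. Level $K$ has no reset gates. The top domino has only a guard, since the rule does not read it.

Call gates and dominoes *elements*, and order them as follows. The top domino is element 0. Then, for $k=K,\dots,1$, come the gates that compute the reset signals of level $k$, the dominoes of level $k$, and their readers. The remaining gates follow, with the guards last. Every gate comes after its inputs, and guards feed no other gate. Let $N=O(K)$ be the last index.

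Let $\nu$ be the constant of Lemma 4 and $\Gamma$ the integer of Lemma 8 below. Both depend only on $\delta$. Set
$$J=20K,\quad T=K^7,\quad L=K^8,\quad H=4^K,\quad M=2^{6K},$$
$$D=\lceil6\Gamma/\nu\rceil,\qquad\eta=8^{-\Gamma L},\qquad\zeta=M^{-5N-5}=e^{-O(K^2)}.$$

Element $j\ge1$ has scale $\beta_j=M^{-5j}$, and a gate of scale $\beta$ is a unit with parameters $(\beta,\eta)$. The scale $\beta_0$ of the top domino is a constant small enough for Lemma 4 to apply. There are $O(K)$ units, each with $O(K^8)$ vertices. We add isolated agents, at least one, to reach $n$.

Let $y^i$ be the *ideal profile* after move $i$. Its dominoes stand or are fallen as in the run. Its gates are on or off according to their values, except that guards of fallen dominoes are off. Isolated agents play their best response.

**Proposition 5.** *With probability at least $1-2^{-K}$, the dynamics started at $y^0$ converges to $y^I$, and there are times $0=\tau_0<\dots<\tau_I$, with gaps in $(L,K^{11}]$, such that*
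$$\|y(\tau_i+L)-y^i\|_\infty\le e^{-\Omega(L)}\qquad(0\le i\le I).$$

The random order creates temporary wrong signals, but they die out within time $T$. A released domino starts from a deviation of order $\eta$ and needs the longer time $L$ to have any effect. The falls therefore occur in the intended order.

### 3.3 Consequences

Deciding quantified Boolean formulas is PSPACE-complete [19], so Theorem 3 gives the following.

**Corollary 6.** *Fix a rational $\delta\in(0,1/2)$ and take $c,\Delta$ from Theorem 3. An instance consists of a graph of maximum degree at most $\Delta$, a stable equilibrium, a link to be cut, and an agent. It is PSPACE-hard to distinguish whether, with probability at least $2/3$, her activity converges to $0$ or, with probability at least $2/3$, it converges to a value of at least $c$.*

The delay does not come from small spectral gaps. At each false equilibrium in Theorem 3, the quantity $1+\delta\lambda_{\min}(G_S)$, which governs the local rate in [13], is at least $1-2\delta$.

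More is true just below $1/2$. Jiang and Polyanskii [11] prove that no number in $(-\lambda^*,-2)$, where $\lambda^*\approx2.0198$, is a limit point of smallest eigenvalues of graphs. A rational number in this interval is not an algebraic integer, so it is not an eigenvalue either. Thus for rational $\delta\in(1/\lambda^*,1/2)$, such as $0.499$, the quantity $|1+\delta\lambda_{\min}(G')|$ is bounded away from zero over *all* graphs $G'$. Theorem 3 applies to these $\delta$ as well.

## 4 Summary of the results and discussion

On bounded-degree graphs, reshuffles are limited by the potential when $\delta\ge1/2$. For every smaller positive $\delta$ they can carry out polynomial-space computations. When $\Phi$ is true, Theorem 3 also shows a limit of stopping rules. A tolerance above $2^{-K}$ stops the process immediately, at constant distance from its limit, while a tolerance of $2^{-n^3}$ is not met for $2^K$ rounds.

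The lower bound is a worst-case result. It uses a prepared start, its degree bound depends on $\delta$, and all its reshuffles except the fall of the top domino are very small. We have not optimized the exponent $1/9$ or treated the all-zero start.

Theorem 2 bounds the number of reshuffles. It does not bound the total convergence time, because it does not control the time spent near unstable equilibria. Whether that time can also be bounded for $\delta>1/2$, and whether Theorem 2 has an analogue for unbounded degrees, are left open.

## Appendix A. Proofs and comments

### A.1 Few reshuffles

*Proof of Theorem 2.* We first find $\kappa$ such that every false equilibrium $z$ has $d(z)\ge\kappa$ and all its positive entries are at least $\kappa$.

Let $\delta>1/2$. The smallest eigenvalue of a path tends to $-2$ with its length, so the induced paths in a viable set have bounded length. Its components then have bounded diameter and degree, and hence bounded size. The entries of $z$ and $r(z)$ thus lie in a finite set depending only on $\delta$ and $\Delta$. This gives $\kappa$.

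Let $\delta=1/2$. For a component $C$ of a viable set, $2I+G_C$ is the Gram matrix of a basis of an irreducible root lattice. These lattices are $A_k$, $D_k$ ($k\ge4$), $E_6$, $E_7$, $E_8$, with determinants $k+1,4,3,2,1$ [6]. By Cramer's rule, each $z_j/2$ is a fraction with denominator at most $n+1$. A positive value of $1-\sum_jg_{ij}z_j/2$ is therefore at least $(n+1)^{-\Delta}$.

Now put $\rho=\kappa/(4\Delta+4)$, and use balls of the maximum norm. Distinct false equilibria are at least $\kappa$ apart. Since $r$ is $(\Delta+1)$-Lipschitz in this norm, $d\ge\kappa/2$ on the $2\rho$-ball around each of them. A *passage* starts when the trajectory is within $\rho$ of a false equilibrium and ends when it leaves that $2\rho$-ball. Successive passages are disjoint in time, and there are at least $\mathrm{Res}_\varepsilon$ of them.

Condition on the start of a passage and call it time 0. Let $\tau$ be its duration, $\theta=\min(\tau,1)$ and $Y=\mathbb E\int_0^\theta\|r(x(t))\|^2dt$. Then $\mathbb P(\tau>1)\le4Y/\kappa^2$. The displacement $x(\theta)-x(0)$ is the sum of $\int_0^\theta r\,dt$ and a stopped martingale, each with second moment at most $Y$. Hence $\mathbb P(\tau\le1)\le4Y/\rho^2$. Adding the two bounds gives $Y\ge\rho^2/8$.

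Each passage thus raises $V$ by at least $Y/2\ge\rho^2/16$ in conditional expectation. The potential never decreases, and its range has length at most $(\Delta+1)n/2$. The bound follows. ∎

### A.2 Units

*Proof of Lemma 4.* Until $e_*$ is fixed at the end, implicit constants do not depend on $e$ or $e_*$.

**A chain of cliques.** Let $\theta=(\mu-1)/(2\mu+4)<1/2$, and fix an integer $B$ with $w:=B/(\mu^2-1)\ge2/\theta$. Let $\ell=\lceil\log_2(1/\eta)\rceil$. Form a graph $R$ from disjoint cliques $C_1,\dots,C_\ell$ by joining consecutive cliques with $B$ links, so that all these links form a matching. Let $k_j$ be the number of unmatched vertices in $C_j$. Then
$$A_R=\mu I+\sum_j\mathbf 1_{C_j}\mathbf 1_{C_j}^\top+(\text{adjacency matrix of the matching}).$$
With $g=\mathbf 1_{C_1}$, it follows that $A':=A_R-gg^\top\succeq\sigma I$.

Let $z=A_R^{-1}\mathbf 1$ and $e_j=1-\sum_{i\in C_j}z_i$. An unmatched vertex of $C_j$ has value $e_j/\mu$. A vertex of $C_j$ matched into $C_{j'}$ has value $(\mu e_j-e_{j'})/(\mu^2-1)$. Summing over $C_j$ gives
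$$d_je_j-w(e_{j-1}+e_{j+1})=1,\qquad d_j=1+k_j/\mu+n_j\mu w,\tag{1}$$
where $n_j$ is the number of cliques adjacent to $C_j$, and $e_0=e_{\ell+1}=0$.

Given a small target $e>0$, set $\hat e_0=0$ and $\hat e_1=e$. For $j=1,\dots,\ell$, choose the least integer $k_j$ for which
$$\hat e_{j+1}:=(d_j\hat e_j-1)/w-\hat e_{j-1}\ge e .$$
Increasing $k_j$ by one adds $\hat e_j/(\mu w)$ to this expression. By induction, $\hat e_j\in[e,(1+\theta)e]$ for $j\ge1$. For small $e$ we get $1/(2e)\le d_j\le2/e$, so $k_j=\Theta(1/e)$ is positive.

The differences $t_j=\hat e_j-e_j$ satisfy $d_jt_j=w(t_{j-1}+t_{j+1})$, with $t_0=0$ and $|t_{\ell+1}|\le2e$. For small $e$, induction gives
$$|t_j|\le\frac{w}{d_j-w}|t_{j+1}|\le\frac\theta2|t_{j+1}|.$$
Hence $|e_1-e|\le2^{-\ell}\le\eta$, and $e_j\in[(1-\theta)e,(1+2\theta)e]$ for $1\le j\le\ell$. By the choice of $\theta$, every entry of $z$ is at least $e/(2\lambda)$.

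Let $a=A_R^{-1}g$, $\chi=g^\top a$ and $s=g^\top A'^{-1}g$. By Cauchy–Schwarz, $s\ge\|g\|^4/(g^\top A'g)=|C_1|/\mu$. Since $a=A'^{-1}g/(1+s)$,
$$0<\chi=\frac s{1+s}<1,\qquad\|a\|^2\le\frac1{\sigma s}=O(e).\tag{2}$$

**Part (a).** Let $e_*$ be a small rational number and $b_0=\min(1,\sigma)e_*/8$. Build a chain $R'$ with target $e_*$, and mark its data with primes. Then build a chain $R$ with target $e_1'/(\lambda-\chi')+\beta=\Theta(e_*)$. Add the output $p$, joined to all of $C_1$, an agent $p'$, joined to all of $C_1'$, and the link $pp'$.

The resulting graph $U$ again consists of disjoint cliques and a matching. Thus $A_U\succeq\sigma I$, and the equilibrium under constant input is unique. Put
$$b=e_1-\frac{e_1'}{\lambda-\chi'},\qquad m=\lambda-\chi-\frac1{\lambda-\chi'}.$$
Then $|b-\beta|\le\eta$ and $\sigma\le m\le\lambda$. Substitution shows that the equilibrium is
$$y_p=\frac{(b-h)^+}m,\quad y_{p'}=\frac{e_1'-y_p}{\lambda-\chi'},\quad y_R=z-y_pa,\quad y_{R'}=z'-y_{p'}a'.$$
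Here $y_p\le e_*/4$ and $y_{p'}=\Theta(e_*)$. By (2), the corrections to $z$ and $z'$ are $O(e_*^{3/2})$. So all entries other than $y_p$ are $\Omega(e_*)$, as required.

**Part (b).** Let $v=u_R+u_pa$ and $v'=u_{R'}+u_{p'}a'$. Define
$$Y^2=u_p^2+u_{p'}^2,\qquad Z^2=\|A_Rv\|^2+\|A_{R'}v'\|^2,$$
$$W=Y^2+\gamma\,(v^\top A_Rv+v'^\top A_{R'}v'),\qquad\gamma=(1-2/\lambda)/16 .$$
Let $\alpha=\max(\|a\|,\|a'\|)$. Once $e_*$ is fixed, choose $c_0$ so that all best responses in the chains are positive when $\|u\|\le c_0$.

An update of $j\in R$ lowers $v^\top A_Rv$ by $(A_Rv)_j^2/\lambda$, and similarly in $R'$. Together these updates contribute $-\gamma Z^2/\lambda$.

Next, $g^\top u_R=g^\top v-\chi u_p$ and $|g^\top v|=|a^\top A_Rv|\le\alpha Z$. At $y^*$, the best response of $p$ under input $h$ differs from $y_p^*$ by at most $\varphi/\lambda$. So an update of $p$ gives
$$|u_p^{\rm new}|\le(\sqrt2\,Y+\alpha Z+\varphi)/\lambda,$$
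and the same bound holds for an update of $p'$. Because $\lambda>2$,
$$(u_p^{\rm new})^2+(u_{p'}^{\rm new})^2\le\tfrac2\lambda Y^2+O(\alpha^2Z^2+\varphi^2).$$

A step of size $s$ at $p$ changes $v^\top A_Rv$ by $2s\,g^\top v+\chi s^2\le2s^2+\alpha^2Z^2$, and similarly at $p'$. The squares of the two steps sum to at most $4Y^2+O(\alpha^2Z^2+\varphi^2)$. The total change of $W$ is therefore at most
$$-(1-2/\lambda-8\gamma)Y^2-\gamma Z^2/\lambda+O(\alpha^2Z^2+\varphi^2).$$
By (2), we can fix $e_*$ so small that the term $O(\alpha^2Z^2)$ is at most $\gamma Z^2/(2\lambda)$. Since $Z^2\ge\sigma(v^\top A_Rv+v'^\top A_{R'}v')$, the required inequality follows. Finally, $W=\Theta(\|u\|^2)$ because $\sigma I\preceq A_R,A_{R'}\preceq O(1)I$ and $\alpha=O(1)$. ∎

### A.3 A good event

**Lemma 7.** *With probability at least $1-2^{-K}$, both of the following hold.*

*(F) In every interval $(t,t+J]\subseteq[0,H]$, every agent updates at least once and at most $3J$ times.*

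*(T) For every unit, for each of its on and off states, and for all $0\le s\le t\le H$ with $\|u\|\le c_0$ on $[s,t)$,*
$$\|u(t)\|\le M\Big(e^{-\nu(t-s)}\|u(s)\|+\sup_{[s,t)}\varphi\Big).$$

*Proof.* Divide time into blocks of length $J/2$. An agent updates between 1 and $J$ times in a block, except with probability at most $2e^{-J/6}$. A union bound shows that (F) fails with probability $o(2^{-K})$.

For (T), let $s$ be 0 or the time of the $j$-th update, for a fixed $j$. For $\iota>0$ set
$$\Lambda(t)=e^{-2\nu(t-s)}W(s)+\sup_{[s,t]}\varphi^2+\iota .$$
Between updates, $\Lambda'\ge-2\nu\Lambda$. Updates outside the unit leave $W$ unchanged and do not decrease $\Lambda$. Updates inside it leave $\Lambda$ unchanged. By Lemma 4(b), the drift of $W/\Lambda$ is at most $O(\varphi^2/\Lambda)=O(1)$ until $\|u\|$ first exceeds $c_0$. Stop the process at that time. Adding $C(s+H-t)$ for a suitable constant $C$ makes it a nonnegative supermartingale on $[s,s+H]$. So $W/\Lambda$ exceeds $M$ on this interval with probability $O(H/M)$, uniformly in $\iota$. Let $\iota\downarrow0$.

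Given (F), there are $O(nH)$ relevant values of $j$. The total failure probability is $O(n^2H^2/M)=o(2^{-K})$. Taking square roots gives (T), with the supremum over $[s,t]$, whenever $s$ is 0 or an update time.

Other values of $s$ follow because the profile is constant between updates. The endpoint $t$ can be dropped because $u$ and $\varphi$ never jump together. ∎

From now on we assume (F) and (T), and times lie in $[0,H]$ unless stated otherwise.

A unit of scale $\beta$ outside the top domino starts on or off. Its mismatch for the off state is always $O(\beta)$. By (T) and induction over updates,
$$\text{it stays within }O(M\beta)\text{ of both its on state and its off state.}\tag{3}$$
Consequently, any element of scale $\beta$ receives input at most $\beta/M^3$ from later elements.

Call a unit *lit* if its output plays at least half of her on value, *quiet* if she plays at most $\zeta$, and *silent* if she plays 0. Two rules hold for units outside the top domino.

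**(R1)** *If a unit is linked to a lit unit of an earlier element throughout $[s,t]$, then its output's best response and its off mismatch are 0 throughout. In particular, it is silent on $[s+J,t]$.*

Indeed, its input is $\Omega(M^5\beta)$, while by (3) its own agents leave the output short by at most $O(M\beta)$.

**(R2)** *If all units linked to it in its own and earlier elements are quiet throughout $[s,t]$, then it is lit on $[s+O(K),t]$.*

Indeed, (T) bounds its distance from the on state at time $t'$ by $M(e^{-\nu(t'-s)}O(M\beta)+2\beta/M^3)$.

### A.4 A single domino

For a domino of scale $\beta$, let $\mathrm{st}$ and $\mathrm{fa}$ be the distances of its profile from the standing and fallen profiles.

**Lemma 8.** *There is a positive integer $\Gamma$, depending only on $\delta$, such that the following hold.*

*(a) If the reader is silent or absent at time $s$, then, whatever input $Q$ receives,*
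$$\mathrm{st}(t)+\eta\le e^{\Gamma(t-s+J)}(\mathrm{st}(s)+\eta)$$
*as long as the right side is at most $\zeta$.*

*(b) If $\mathrm{st}\le\zeta$ and the guard is lit, then the best response of the output of $Q$ and the off mismatch of $Q$ are 0.*

*Proof.* (a) While $\mathrm{st}\le\zeta$, the unit $P_1$ is lit, so the reader stays silent by (R1). Let $u$ be the deviation from the standing profile and $|u|_*^2=\sum_Uu_U^\top A_Uu_U$, summed over the units of the domino. Then $|u|_*=\Theta(\mathrm{st})$.

An agent who is not an output minimizes this form in her coordinate when she updates. An output moves by $O(\mathrm{st}+\eta)$, which multiplies $|u|_*+\eta$ by at most a constant. By (F), there are at most $3(q+1)(t-s+J)$ output updates. This proves (a).

(b) The input of $Q$ exceeds $b_Q$ by at least $\Omega(\beta_N)-O(\zeta)$, and its own agents leave its output short by at most $b_Q+O(\zeta)$. ∎

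**Lemma 9.** *Suppose $\mathrm{st}(s)\le\zeta$. Let $\tau$ be the first later time at which $P_1$ is not lit, and suppose the domino receives no outside input on $[s,\min(\tau,H))$.*

*(a) Then $\min(\tau,H)\le s+O(K^{10})$.*

*(b) Suppose also that $\tau\ge s+J$ and that the reset gate is silent or absent on $[\tau,t]$. Then on $[\tau+O(K^6),t]$ we have $\mathrm{fa}=O(\beta/\sqrt J)$, the unit $Q$ is lit, and every $P_j$ is silent with off mismatch 0.*

*Proof.* In this proof, $r$ is the vector of best-response steps of the isolated domino, in the variables $y$. Let $E$ be its potential $\mathbf 1^\top y-\frac12y^\top Ay$, shifted to vanish at the standing profile.

**An error bound.** For a unit with input $h$, let $u=y_U-y^U(h)$. Adding the optimality conditions of $y^U(h)$ and of the best responses $y_U+r_U$ gives $\langle A_Uu+\lambda r_U,\,u+r_U\rangle\le0$. Since $A_U\succeq\sigma I$, this yields the standard estimate $\|u\|=O(\|r_U\|)$.

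Let $a$ be the activity of the output of $Q$. Each $P_j$ is then within $O(\|r\|)$ of $y^P(a)$, and $Q$ is within $O(\|r\|)$ of $y^Q(q(b-a)^+/m)$. Therefore $|a-\Psi(a)|=O(\|r\|)$, where
$$\Psi(a)=\frac{\eta'+q\min(a,b)/m}{m_Q}.$$
If $a\ge b$, these estimates say that $\mathrm{fa}=O(\|r\|)$. If $a\le b$, then $\Psi(a)-a\ge\eta/\lambda+3a$, and so $\mathrm{st}+\eta=O(\|r\|)$. In all cases,
$$\|r\|=\Omega\big(\min(\mathrm{st}+\eta,\mathrm{fa})\big).\tag{4}$$

The fallen profile has $a\ge4b$ and is an equilibrium of the isolated domino. By (4) it is the only one, so it maximizes $E$ on the nonnegative orthant. Call the maximum $E^*$. The gradient of $E$ has norm $\eta'$ at the standing profile and $O(\beta)$ at the fallen one. Hence
$$|E|=O((\mathrm{st}+\eta)^2),\qquad E^*-E=O(\beta\,\mathrm{fa}+\mathrm{fa}^2).\tag{5}$$
If we raise $a$ from 0 to $b$ and keep all other agents in equilibrium, then $dE/da=m_Q(\Psi(a)-a)\ge3\sigma a$. Together with (5), this gives $E^*=\Theta(\beta^2)$.

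**Progress in a window.** Suppose the outside inputs are at most $\omega$. They affect only two outputs, whose steps differ from $r_i$ by at most $\omega$. Each such update gains at most $\omega^2$ less than the isolated best response would. This is because input lowers a positive best response by at most $\omega/\lambda$ and leaves a zero best response unchanged.

Thus, in a window of length $J$ with steps $s_k$, the gain in $E$ is at least $\frac12\sum_ks_k^2-O(J\omega^2)$. Each agent $i$ updates in the window, and $r_i$ changes by at most the total size of the $O(J)$ steps in her closed neighborhood. By Cauchy–Schwarz and the degree bound, $\|r\|^2=O(J\sum_ks_k^2+\omega^2)$ throughout the window. Therefore
$$\text{gain in the window}\ \ge\ \Omega(\max\|r\|^2/J)-O(J\omega^2).\tag{6}$$

**Part (a).** Here $\omega=0$. While $P_1$ is lit, $\mathrm{fa}=\Omega(\beta)$, so $\mathrm{st}+\eta=O(\mathrm{fa})$. By (4)–(6), each window raises $E$ by $\Omega((|E|+\eta^2)/J)$. Since $|E|=O(1)$, this can last for only $O(J\log(1/\eta))$ windows, which is time $O(K^{10})$.

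**Part (b).** At time $\tau$ we have $\mathrm{st}=\Omega(\beta)$. By (5), either $E(\tau)\ge E^*/2$ or $\mathrm{fa}(\tau)=\Omega(\beta)$. In the second case, apply (4) and (6) to $[\tau-J,\tau]$ and use $E(s)\ge-O(\zeta^2)$. In both cases, $E(\tau)=\Omega(\beta^2/J)$.

On $[\tau,t]$ we may take $\omega=\beta/M^3$. All losses of $E$ on this interval total $O(H\omega^2)=o(\beta^2/J^5)$. So $E=\Omega(\beta^2/J)$ throughout, and (5) gives $\mathrm{st}+\eta=\Omega(\beta/\sqrt J)$.

While $\mathrm{fa}\ge\beta/J^2$, each window gains $\Omega(\beta^2/J^5)$ by (4) and (6). Hence $\mathrm{fa}<\beta/J^2$ at some time before $\tau+O(J^6)$. From then on $E^*-E=O(\beta^2/J^2)$, and so $\mathrm{st}=\Omega(\beta)$. On every later window, (6) gives $\|r\|=O(\beta/\sqrt J)$, and then (4) gives $\mathrm{fa}=O(\beta/\sqrt J)$.

It follows that $Q$ is lit and $a\ge3b$. Each $P_j$ has off mismatch 0 and its output has best response 0, so it is silent after one more window. ∎

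### A.5 The dynamics follows the counter

*Proof of Proposition 5.* Let $X_i$ be the domino that falls in move $i$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which the unit $P_1$ of $X_{i+1}$ is not lit. For $i=I$ there is no $X_{i+1}$, and we set $\tau_{I+1}=H$.

A unit *agrees* with $y^i$ if it is lit when on in $y^i$ and silent when off in $y^i$. The wiring gives three facts about $y^i$:

- No two linked units are on.
- All outside neighbors of $X_{i+1}$ are off.
- Every off unit, except the unit $Q$ of $X_{i+1}$, has input exceeding its demand by $\Omega(\beta_N)$.

Let $\varrho=e^{-\nu L/2}$, so that $\varrho^D\le\eta\le e^{-2\Gamma L}$. We prove the following statements by induction on $i=0,\dots,I$.

**(A)** $\tau_{i+1}>\tau_i+L$. If $i<I$, then $\tau_{i+1}\le\tau_i+K^{11}$, and $X_{i+1}$ satisfies the opening hypotheses of Lemma 9 with $s=\tau_i+T$.

**(B)** For $t\in[\tau_i+T,\tau_{i+1}]$, every unit outside $X_{i+1}$ agrees with $y^i$ and is within $Me^{-\nu(t-\tau_i-T)}$ of its state in $y^i$.

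**(C)** Every domino that is fallen after move $i$ has a silent or absent reset gate from the time of its last fall until $\tau_{i+1}$.

**(D)** Every domino other than $X_{i+1}$ that stands after move $i$ has $\mathrm{st}(\tau_{i+1})\le\eta+\varrho^j$, if it was last stood up in move $i+1-j$. The term $\varrho^j$ is omitted if it has never fallen.

Since $IK^{11}=o(H)$, the horizon is long enough for every step.

**Step 1: standing dominoes survive the transition.** Call a domino *idle* if it stands both before and after move $i$. For $i=0$, all dominoes are idle. The domino $X_{i+1}$ is always idle.

By the previous step of the induction, or by the initial condition, each idle domino has $\mathrm{st}(\tau_i)\le\eta+\varrho$ and a silent or absent reader. Let $t^*$ be the earliest of $H$, $\tau_{i+1}$, and the first time after $\tau_i$ at which an idle domino other than $X_{i+1}$ has $\mathrm{st}>\zeta$. Lemma 8(a) gives $t^*>\tau_i+T$, because $T$ and $\log(1/\zeta)$ are $o(L)$.

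**Step 2: the network settles.** We go through the elements in order, on the interval $[\tau_i,t^*)$.

- An idle domino has $P_1$ lit. Unless it is $X_{i+1}$, all its $P_j$ are lit and its $Q$ is quiet.
- For $i\ge1$, consider a gate, other than a guard, that depends only on dominoes unchanged by move $i$. Its inputs have agreed since $\tau_{i-1}+T$. By (R1) and (R2), it continues to agree without interruption.
- Consider $X_i$, or a domino that remains fallen in move $i$. None of the levels above it changes in this move. So its reset gate, if it has one, is of the preceding kind and stays silent. By (C) for the previous step and Lemma 9(b), a domino that remains fallen continues to agree, and $X_i$ agrees from time $\tau_i+O(K^6)$.
- If a domino is stood up in move $i$, its reset gate is on in $y^i$. Once that gate is lit, (R1) silences $Q$, and then (R2) lights the $P_j$. This takes time $O(K)$.
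- Every other gate agrees within time $O(K)$ after its inputs do. This includes the guards. The guard of $X_{i+1}$ has a lit circuit input. The guard of a fallen domino is linked to a lit $Q$. Every other guard has silent circuit inputs and a quiet $Q$.

After a further time $J$, Lemma 8(b) silences $Q$ in every idle domino other than $X_{i+1}$. The total delay is $O(K^6+NK)<T$. Thus all units outside $X_{i+1}$ agree with $y^i$ on $[\tau_i+T,t^*)$.

**Step 3: errors decay.** On this interval, each of these units has mismatch 0 for its state in $y^i$. For an on unit, the reason is that all units linked to it are silent. For an off unit, it follows from (R1), Lemma 8(b) or Lemma 9(b). The condition $\|u\|\le c_0$ holds by (3), and for the top domino by $\mathrm{st}\le\zeta$ or Lemma 9(b). So (T) gives the estimate in (B) up to time $t^*$.

For an idle domino other than $X_{i+1}$, combining (T) with Lemma 8(a) gives
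$$\mathrm{st}(t)\le Me^{-\nu(t-\tau_i-T)}e^{\Gamma(T+J)}(\mathrm{st}(\tau_i)+\eta)<\zeta\tag{7}$$
on $[\tau_i+T,t^*]$. Hence $t^*=\min(\tau_{i+1},H)$.

**Step 4: the next domino falls on time.** Let $i<I$. Either $X_{i+1}$ has never fallen, or it was last stood up no later than move $i-D$. So its deviation satisfies $\mathrm{st}(\tau_i)\le2\eta$. By Lemma 8(a), on $[\tau_i,\tau_i+L]$,
$$\mathrm{st}\le3\eta\,e^{\Gamma(L+J)}=e^{-\Omega(L)}<\zeta .\tag{8}$$
Thus $\tau_{i+1}>\tau_i+L$. The outside neighbors of $X_{i+1}$ are silent on $[\tau_i+T,t^*)$, so Lemma 9(a) gives $\tau_{i+1}\le\tau_i+K^{11}$.

This proves (A), and Steps 2 and 3 now give (B) and (C). For (D), a domino just stood up has $\mathrm{st}(\tau_{i+1})\le\varrho$ by (B). For an idle domino, (7) gives
$$\mathrm{st}(\tau_{i+1})\le\varrho\,(\mathrm{st}(\tau_i)+\eta),$$
and $\varrho(2\eta+\varrho^{j})\le\eta+\varrho^{j+1}$. The induction is complete. The estimate at time $\tau_i+L$ follows from (B) and (8).

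**Step 5: convergence.** At time $\tau_I+L$, all off units are silent and every unit is within $e^{-\Omega(L)}$ of its state in $y^I$. While the off units stay silent, no update increases any form $u_U^\top A_Uu_U$. The deviations therefore remain $e^{-\Omega(L)}$, far below the margin $\Omega(\beta_N)$ of the off units.

So the off units stay silent forever, also after time $H$, and all other best responses are positive. The sum of the forms then has drift at most $-\sigma/\lambda$ times itself. It tends to 0 almost surely. ∎

### A.6 Many reshuffles

*Proof of Theorem 3.* Take the network of Section 3.2.4, with $c$ small enough that it fits on $n$ vertices. Let $x^i=\lambda y^i$, and let $v$ be the output of $Q$ in the top domino.

The active set $S$ of $x^i$ induces a disjoint union of units, units without their outputs, and isolated agents. Hence $\lambda_{\min}(G_S)\ge-2$ and $I+\delta G_S$ is positive definite. All active agents play best responses, so $S$ is viable and $x^i=z^S$.

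All inactive agents are strictly inactive, except the output of $Q$ in $X_{i+1}$, whose best response is positive. Thus $x^0,\dots,x^{I-1}$ are distinct false equilibria and $x^I$ is a stable equilibrium. Add a link from an isolated agent to the output of $Q$ in $X_1$. This makes $x^0$ a stable equilibrium, and it is the link to be cut. We now work on the event of Proposition 5 and note that $I\ge2^K+2$.

*Part 1.* The positive entries of $x^i$ are $\Omega(\beta_N)=e^{-O(K^2)}$, while the trajectory comes within $e^{-\Omega(K^8)}$ of $x^i$. So all $I$ false equilibria are counted by $\mathrm{Res}_\varepsilon$. The active set changes in each of the disjoint intervals $[\tau_i,\tau_i+T]$, $i\ge1$, because $P_1$ of $X_i$ becomes silent.

*Part 2.* By (F), each interval $(\tau_i,\tau_{i+1}]$ contains at least $n$ updates. So the first $2^K$ rounds end by time $\tau_{2^K}$. Until then, the top domino has $\mathrm{st}\le\zeta$, and by (3) every other unit is within $O(M^{-4})$ of its start. Since $d(x^0)\le3\eta$ after the cut, both upper bounds follow.

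For the lower bound, an update moves the profile by at most $d$ and at most doubles $d$. Let $t\in[\tau_{i-1},\tau_i]$ with $i\le2^K$. Between $t$ and $\tau_{i+1}$ there are $O(nK^{11})$ updates, and the output of $P_1$ in $X_{i+1}$ travels at least $\zeta$. Therefore
$$d(x(t))\ge\zeta\,2^{-O(nK^{11})}\ge2^{-n^3}.$$

*Part 3.* The limit is $x^I$. If $\Phi$ is false, the top domino stands and $x^I_v=0$. If $\Phi$ is true, it is fallen and $x^I_v=\Omega(\beta_0)$, which is at least $c$ for small $c$.

For rational $\delta$, all parameters can be taken rational. Each unit is obtained from the recursion following (1), which has polynomial length and coefficients of bounded height, and from rational linear systems of polynomial size. The construction therefore takes polynomial time. ∎
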